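# One or All: Continuous Choices of Multiple Weights in Locally Linear Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified locally linear embedding (MLLE) represents a point by $s\le k-d$ linearly independent weight vectors on its $k$ neighbors, where $d$ is the manifold dimension. We ask for which fixed $s$ these vectors can be chosen stably. Consider flat neighborhoods of distinct points with $d\ge2$, and require the span of the exact weight vectors to depend continuously on the neighborhood, but not on the coordinate axes or the order of the neighbors. We prove that this is possible if and only if $s=1$ or $s=k-d$. For any other $s$, every invariant choice has a jump at a perfectly conditioned neighborhood. We also determine how many exact weight vectors can be individually continuous if the order of the neighbors may be used. The answer is a Radon–Hurwitz number for $d=2$ and is at most two for $d\ge3$.

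## 1 Introduction

Local methods for nonlinear dimensionality reduction describe each neighborhood by linear relations and then look for low-dimensional points that obey the same relations. They differ in how many relations they keep. Locally linear embedding (LLE) [10] keeps one, Hessian LLE [4] keeps $d(d+1)/2$, tangential LLE [8] keeps a prescribed number, and local tangent space alignment (LTSA) [15] keeps all of them. Zhang and Wang [14] introduced MLLE because a single weight vector describes a neighborhood unreliably. They allow any number $s\le k-d$ of weight vectors and recommend the largest that noise and curvature permit.

This paper asks which numbers are compatible with a stable local description. On a flat neighborhood the $k-d$ small singular values all vanish, so the singular value decomposition singles out no smaller subspace. Hessian LLE singles one out by means of quadratic polynomials, but it loses rank when the neighbors lie on a quadric. One might expect a better formula to avoid such accidents.

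Related obstructions are known. Mairhuber [9] showed that no fixed space of $k\ge2$ continuous functions interpolates at all sets of $k$ distinct planar points. Our subspaces may depend on the points. Dym, Lawrence and Siegel [5] ruled out continuous canonicalizations of point clouds, which our rules need not use. Continuous solutions of linear systems were studied by Eckmann [6], Whitehead [13] and Adams [1], and splittings of the associated bundles by Glover, Homer and Stong [7, 12]. Those results correspond to labelled points that may collide. They do not settle our question: for distinct labelled points in the plane, intermediate numbers turn out to be possible for every even $k\ge6$.

We show that for $d\ge2$ a continuous rule that ignores coordinates and order must use one exact weight vector or all $k-d$. More generally, for $d\ge3$ or even $k$, a continuous invariant local alignment matrix of constant positive rank that annihilates affine functions has rank $1$, $k-d-1$ or $k-d$. These are the ranks of LLE, of LTSA without the center point, and of MLLE. The proof compares mirror-symmetric neighborhoods and links them by a parity count on a torus. We then treat discontinuous rules, approximately optimal weights and ordered neighbors. All results concern the local step with a fixed number of relations. We make no claim about the error of the final embedding.

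## 2 The Local Weight Spaces

Let $x_0$ have neighbors $x_1,\dots,x_k$, with $k\ge d+2$. A method for data in $\mathbb R^m$ must in particular handle neighborhoods that lie in a $d$-dimensional affine subspace, and we restrict attention to these. In orthonormal coordinates, such a neighborhood is given by
$$G=[g_1,\dots,g_k]\in\mathbb R^{d\times k},\qquad g_j=x_j-x_0 .$$
Let $\mathcal G=\mathcal G_{d,k}$ be the open set of those $G$ whose columns are distinct and nonzero and have $0$ in the interior of their convex hull. Let $\mathcal G^0$ be the larger set in which one column may be zero.

An *exact weight vector* satisfies $Gw=0$ and $\mathbf 1^Tw=1$. The one of minimum norm is $w^*=y_0/\mathbf 1^Ty_0$, where $y_0\neq0$ is the orthogonal projection of $\mathbf 1$ onto $\ker G$. Differences of exact weight vectors form the space
$$\mathcal D(G)=\ker G\cap\mathbf 1^\perp,\qquad \dim\mathcal D(G)=n:=k-d-1,$$
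and $\ker G=\mathcal D(G)\oplus\mathbb Rw^*$. With $\bar G=G(I-\mathbf 1\mathbf 1^T/k)$, the orthogonal complement of $\mathcal D(G)$ is spanned by $\mathbf 1$ and the rows of $\bar G$.

A *rule of rank $s$* assigns to each $G$ an $s$-dimensional subspace $\mathcal S(G)\subset\ker G$. It is *continuous* if the orthogonal projector onto $\mathcal S(G)$ is continuous in $G$. It is *invariant* if
$$\mathcal S(QGP)=P^T\mathcal S(G)\tag{2.1}$$
for all orthogonal matrices $Q$ and permutation matrices $P$. It is a *weight rule* if $\mathcal S(G)$ is always spanned by exact weight vectors. It is *center-free* if $\mathcal S(G)\subset\mathcal D(G)$ for all $G$, as in [8].

Rules describe local alignment matrices. If a positive semidefinite matrix of order $k+1$ annihilates the affine functions on $x_0,\dots,x_k$, then its range is $\{(-\mathbf 1^Tc,\,c):c\in\mathcal S(G)\}$ for a subspace $\mathcal S(G)\subset \ker G$. A continuous matrix of constant rank gives a continuous rule.

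Three continuous invariant rules are evident: $\mathbb Rw^*$, $\mathcal D(G)$ and $\ker G$. The first is unregularized LLE. The second is LTSA applied to the neighbors alone. The third is LTSA applied to all $k+1$ points, and it is also MLLE with $s=k-d$. Indeed, the weights of [14, Theorem 2.2] are
$$W=(1-\alpha)w^*\mathbf 1_s^T+VH .$$
Here the columns of $V$ are an orthonormal basis of $\ker G$, $\alpha=\|y_0\|/\sqrt s$, and $H$ is symmetric and orthogonal with $HV^T\mathbf 1_k=\alpha\mathbf 1_s$. The vectors $Wc$ with $c\perp\mathbf 1_s$ fill $\mathcal D(G)$, so $W$ spans $\ker G$. Since $VH\mathbf 1_s=y_0/\alpha$,
$$WW^T=VV^T+\tfrac{1-\alpha}{\alpha}\,(w^*y_0^T+y_0w^{*T})+s(1-\alpha)^2w^*w^{*T}.\tag{2.2}$$
Thus the local alignment matrix of MLLE, which is determined by $WW^T$, is real analytic on $\mathcal G$.

We will use one special family of neighborhoods for $d\geq2$. Fix $d-1$ independent rows orthogonal to $\mathbf 1$, the first of which has distinct nonzero entries. Let the last row run over the unit sphere $S^n$ in the orthogonal complement of these rows and $\mathbf 1$. Each such $G$ has rank $d$ and satisfies $G\mathbf 1=0$, so it belongs to $\mathcal G$. On this *sphere of neighborhoods*, $\mathcal D$ is the tangent bundle $TS^n$.

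## 3 One or all: the admissible numbers of weight vectors

The following theorem shows that the three rules above exhaust the possible ranks.

**Theorem 3.1** *Let $d\ge2$, and let $\mathcal S$ be a continuous invariant rule of rank $s\ge1$ on $\mathcal G_{d,k}$.*

*(a) If $\mathcal S$ is a weight rule, then $s=1$ or $s=k-d$.*

*(b) If $\mathcal S$ is center-free, then $s=k-d-1$.*

*(c) If $d\ge3$ or $k$ is even, then $s\in\{1,\,k-d-1,\,k-d\}$. For $d=2$ and odd $k$, the same holds provided $\mathcal S$ extends to a continuous invariant rule on $\mathcal G^0$.*

We do not know whether the proviso in (c) can be removed. It is not needed for (a) or (b).

The condition $d\ge2$ is necessary. For $d=1$, the vector $w^*$ and the discrete orthogonal polynomials of degrees $2,\dots,s$ on the neighbors span a continuous invariant weight rule for every $s\le k-1$. Distinctness of the points also matters. If $k-d$ neighbors could coincide, their permutations would act irreducibly on $\mathcal D$, and (a) and (b) would be immediate even for $d=1$.

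### 3.1 Determination of the rank in the plane

**Theorem 3.2** *Let $\mathcal S$ be a continuous invariant rule of rank $s$, defined on $\mathcal G_{2,k}$ if $k$ is even and on $\mathcal G^0_{2,k}$ if $k$ is odd. Then $s\le1$ or $s\ge k-3$.*

*Proof.* There is nothing to prove for $k\le5$, so let $k=2K$ or $k=2K+1$ with $K\ge3$. The orthogonal complement $\mathcal S'$ of $\mathcal S$ in $\ker G$ is also a continuous invariant rule. We show that one of the two has rank at most one.

By (2.1), we may regard $G$ as the set $X$ of its columns and $\mathcal S(X)$ as a space of functions on $X$. An orthogonal involution $R$ with $RX=X$ acts on $\mathcal S(X)$. The dimension of its odd part $\{u\in\mathcal S(X):u\circ R=-u\}$ is the rank of a continuous projector, so it is constant along any path of $R$-symmetric sets. When $k$ is odd, every set in Steps 1–3 contains the origin as an additional point that never moves.

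**Step 1: mirror symmetry and central symmetry.** For $1\le p\le K$, say that $X$ has *type $p$* for a mirror through the origin if it is symmetric in that mirror, has $p$ pairs off the mirror, and has $K-p$ points on each of its two open rays.

With the horizontal axis as mirror, the admissible sets of type $p$ are path connected. The points on each ray can be slid to standard positions. After a small perturbation, the points in the upper half-plane can be moved to standard positions one at a time. If $p<K$, the origin stays inside the convex hull automatically. If $p=K$, each open upper quadrant contains a point. We first move one such point to a standard position within each quadrant, and then keep these two fixed.

The odd part of $\mathcal S(X)$ therefore has a dimension $\mu(p)$ that depends only on $p$. By rotation invariance, it does not depend on the mirror. For $p=1$ the odd functions are the multiples of some $e_i-e_j$, and $G(e_i-e_j)\ne0$. Hence
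$$\mu(1)=0.\tag{3.3}$$

The sets of $K$ antipodal pairs that span the plane are also path connected. A path of invertible linear maps brings two nonparallel pairs to $\pm(1,0)$ and $\pm(0,1)$, and the other pairs can then be moved one at a time. So the odd part of $\mathcal S(X)$ under $-I$ has the same dimension $q$ for all these sets.

**Step 2: two perpendicular mirrors.** Suppose $X$ is symmetric under $A:(x,y)\mapsto(-x,y)$ and $B:(x,y)\mapsto(x,-y)$. Let $\delta_{\pm\pm}$ be the dimensions of the joint eigenspaces of $A$ and $B$ in $\mathcal S(X)$. The odd parts under $A$, $B$ and $AB=-I$ have dimensions
$$\delta_{-+}+\delta_{--},\qquad \delta_{+-}+\delta_{--},\qquad \delta_{-+}+\delta_{+-}=q .$$
Thus the first two add up to $q+2\delta_{--}$.

First let $X$ consist of $a$ antipodal pairs on the horizontal axis and $K-a$ on the vertical axis. It has type $a$ for $A$ and type $K-a$ for $B$. A function that is odd under both reflections vanishes on the axes, so $\delta_{--}=0$ and
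$$\mu(a)+\mu(K-a)=q,\qquad 1\le a\le K-1.\tag{3.4}$$

Next let $X$ consist of the four points $(\pm1,\pm1)$, of $a$ antipodal pairs on the horizontal axis, and of $K-2-a$ on the vertical axis. Its types are $a+2$ and $K-a$. The doubly odd functions on $X$ are the multiples of $xy$, which belongs to $\ker G$. This line lies in exactly one of $\mathcal S(X)$ and $\mathcal S'(X)$. Put $\epsilon_a=1$ in the first case and $\epsilon_a=0$ in the second. Then $\mu(a+2)+\mu(K-a)=q+2\epsilon_a$, and subtracting (3.4) gives
$$\mu(a+2)=\mu(a)+2\epsilon_a,\qquad 1\le a\le K-2.\tag{3.5}$$

**Step 3: all $\epsilon_a$ are equal.** We use a fixed point count in the manner of Conner and Floyd [3]. Fix $1\le a\le K-3$. For $\theta$ in the torus $T=(\mathbb R/\pi\mathbb Z)^3$, let $X_\theta$ consist of

- the points $(6,\pm j)$, for $1\le j\le a$;
- the points $\pm(6+j,0)$, for $1\le j\le K-3-a$;
- the rotating pairs $(-1,0)\pm(i+1)(\cos\theta_i,\sin\theta_i)$, for $i=1,2,3$.

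These $2K$ points are distinct and nonzero. Their convex hull contains $(-1,0)$ and $(6,\pm1)$, so the origin is in its interior. The spaces $\mathcal S(X_\theta)$ form a vector bundle over $T$. Since $BX_\theta=X_{-\theta}$, the reflection $B$ induces an involution of this bundle that covers $\theta\mapsto-\theta$.

There are eight fixed points, $\theta\in\{0,\pi/2\}^3$. A horizontal rotating pair has one point on each ray of the mirror, and a vertical one is a pair off the mirror. So $X_\theta$ has type $a+j$ at the $\binom3j$ fixed points with $j$ vertical pairs.

Remove small invariant open balls around the fixed points and divide by the involution. The result is a compact 3-manifold whose boundary consists of eight real projective planes, and the bundle descends to it. Near a fixed point of type $p$, the bundle is equivariantly isomorphic to the product with its central fiber. On the corresponding projective plane it is therefore the sum of $\mu(p)$ tautological line bundles and a trivial bundle. Its second Stiefel–Whitney class evaluates there to $\binom{\mu(p)}2$ modulo 2.

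The whole boundary is null-homologous modulo 2, and each $\binom3j$ is odd. Hence
$$\binom{\mu(a)}2+\binom{\mu(a+1)}2+\binom{\mu(a+2)}2+\binom{\mu(a+3)}2\equiv0\pmod 2 .$$
Since $\binom{\mu+2\epsilon}2-\binom\mu2\equiv\epsilon \pmod 2$, equation (3.5) gives $\epsilon_a=\epsilon_{a+1}$.

**Step 4: the regular polygon.** Exchanging $\mathcal S$ and $\mathcal S'$ if necessary, we may assume that all $\epsilon_a$ vanish. By (3.3) and (3.5), $\mu(p)=0$ for odd $p$ and $\mu(p)=\mu(2)$ for even $p$. If $K$ is even, (3.4) gives
$$\mu(2)\le q=\mu(1)+\mu(K-1)=0 .$$
So $\mu(K)=0$ for both parities of $K$.

Let $X$ be a regular $k$-gon centered at the origin, and let $R$ be the reflection that exchanges two adjacent vertices. If $k$ is even, $X$ has type $K$ for $R$. If $k$ is odd, sliding the one vertex on the mirror to the origin deforms $X$ within $\mathcal G^0$ to a set of type $K$. In both cases $R$ acts trivially on $\mathcal S(X)$. Every function in $\mathcal S(X)$ thus takes equal values at adjacent vertices and is constant. Hence $\mathcal S$ has rank at most one. ∎

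### 3.2 Proof of Theorem 3.1

We begin with (c). The case $d=2$ is Theorem 3.2. For $d\ge3$, put $k'=k-d+2$ and associate with $G'\in\mathcal G^0_{2,k'}$ the matrix
$$G=\begin{bmatrix}G'&0\\-\mathbf 1_{d-2}\mathbf 1_{k'}^T&I_{d-2}\end{bmatrix}.$$
Its columns are distinct and nonzero, its rank is $d$, and
$$\ker G=\{(c,\ (\mathbf 1^Tc)\mathbf 1_{d-2}):c\in\ker G'\}.$$
A positive null vector of $G'$ gives one of $G$, so $G\in\mathcal G_{d,k}$. Restricting the vectors of $\mathcal S(G)$ to their first $k'$ entries defines a continuous invariant rule of rank $s$ on $\mathcal G^0_{2,k'}$. Theorem 3.2 now gives (c).

For (b), suppose that $\mathcal E\subset\mathcal D$ is a continuous invariant rule of rank $t$ with $0<t<n$.

If $n$ is even, restrict $\mathcal E$ to the sphere of neighborhoods. Then $TS^n=\mathcal E\oplus\mathcal E'$, with both summands orientable. The Euler class of $\mathcal E$ lies in $H^t(S^n;\mathbb Z)=0$. So the Euler class of $TS^n$ vanishes, which contradicts $\chi(S^n)=2$.

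If $n$ is odd, then $k-d$ is even and (c) applies without its proviso. Applied to $\mathcal E$, it gives $t=1$. Applied to $\mathcal E\oplus\mathbb Rw^*$, it then gives $2\in\{n,n+1\}$. This is impossible for odd $n>1$.

For (a), note that $\mathcal S\cap\mathbf 1^\perp$ is a continuous invariant center-free rule of rank $s-1$. By (b), $s-1$ is $0$ or $n$. ∎

Part (b) can also be read as a version of Mairhuber's theorem for spaces that depend on the data. On $k$ distinct points spanning $\mathbb R^d$, $d\geq2$, consider spaces of functions that contain the affine functions and have a fixed dimension strictly between $d+1$ and $k$. No choice of such a space is both continuous and invariant, since its intersection with $\mathcal D$ would contradict (b).

## 4 An analysis of the intermediate numbers

We now measure the failure when $1<s<k-d$. For a weight rule $\mathcal S$, we study the space $\mathcal E=\mathcal S\cap\mathbf 1^\perp$ of differences of its weight vectors. This is a center-free rule of rank $t=s-1$. We write $\Pi(G)$ for the orthogonal projector onto $\mathcal E(G)$ and use the spectral norm.

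Let $\hat{\mathcal G}=\{G\in\mathcal G:GG^T=I\}$. The map $G\mapsto(GG^T)^{-1/2}G$ sends $\mathcal G$ onto $\hat{\mathcal G}$, preserves $\ker G$, and commutes with $G\mapsto QGP$. Every continuous invariant rule on $\hat{\mathcal G}$ therefore extends to $\mathcal G$, and Theorem 3.1(a) and (b) hold on $\hat{\mathcal G}$. In particular, the obstruction is not caused by ill-conditioning of $G$.

**Theorem 4.1** *Let $d\ge2$, and let $\mathcal E$ be any invariant center-free rule of rank $0<t<n$. Then there is a $G\in\hat{\mathcal G}$ with*
$$\limsup_{G'\to G}\|\Pi(G')-\Pi(G)\|\ge\tfrac12 .$$

*Proof.* Otherwise $\hat{\mathcal G}$ is covered by open sets $U_\beta$, each containing a point $G_\beta$ with $\|\Pi-\Pi(G_\beta)\|<1/2$ on $U_\beta$. For a subordinate partition of unity $\phi_\beta$, the symmetric matrix $M=\sum_\beta\phi_\beta\Pi(G_\beta)$ is continuous, and $\|M-\Pi\|<1/2$ at every point.

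Replace $M(G)$ by the average of $PM(QGP)P^T$ over all $Q$ and $P$. This makes $M$ equivariant and, by (2.1), preserves the inequality. The compression of $M(G)$ to $\mathcal D(G)$ then has exactly $t$ eigenvalues above $1/2$ and none equal to $1/2$. The corresponding eigenvectors span a continuous invariant center-free rule of rank $t$. This contradicts Theorem 3.1(b). ∎

The weights in [14] need only be approximately optimal. The next theorem shows that this freedom does not restore continuity.

**Theorem 4.2** *Let $d\ge2$ and $1<s<k-d$. For $G\in\mathcal G$, let $W(G)\in\mathbb R^{k\times s}$ have rank $s$ and column sums one, with $GW=0$ not required. Suppose that its column space is continuous and satisfies (2.1). Then at some $G\in\hat{\mathcal G}$,*
$$\|GW\|\ge\sigma_s(W)\,\sigma_d(\bar G).\tag{4.6}$$

*Proof.* Project the $(s-1)$-dimensional space $\operatorname{span}(W)\cap\mathbf 1^\perp$ orthogonally onto $\mathcal D(G)$. If this projection were injective for all $G\in\hat{\mathcal G}$, its image would contradict Theorem 3.1(b). So at some $G$ there is a nonzero $z=Wc$ orthogonal to both $\mathbf 1$ and $\mathcal D(G)$. This $z$ lies in the row space of $\bar G$, and $Gz=\bar Gz$. Therefore
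$$\sigma_d(\bar G)\|z\|\le\|Gz\|\le\|GW\|\,\|c\|\le\|GW\|\,\|z\|/\sigma_s(W).\qquad∎$$

Thus, if the weights are continuous and uniformly independent, their reconstruction error is somewhere of the order of the neighborhood's own width, although the neighborhood is exactly flat.

For most values of $s$, the jumps require no invariance, and we can bound from below the chance of being near one. Write $N=2^{4a+b}N'$ with $N'$ odd and $0\le b\le3$, and let $\rho(N)=8a+2^b$ be the Radon–Hurwitz number. We use two classical facts:

- $S^{N-1}$ has at most $\rho(N)-1$ pointwise independent vector fields [1].
- For $2t\le n$, the sphere $S^n$ has a field of tangent $t$-planes only if it has $t$ pointwise independent vector fields [11, §27].

**Theorem 4.3** *Let $d\ge2$, and let $\mathcal E$ be any center-free rule of rank $t$ with $\min(t,n-t)\ge\rho(k-d)$. For odd $k-d$ this covers all $0<t<n$. Draw the columns of $G$ independently and uniformly from the unit ball. For $0<\varepsilon\le1$, with outer probability at least $c_{d,k}\,\varepsilon^{k-d-1}$, where $c_{d,k}>0$, we have $G\in\mathcal G$ and there is a $G'\in\mathcal G$ with*
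$$\|G'-G\|_F\le\varepsilon,\qquad\|\Pi(G')-\Pi(G)\|\ge\tfrac15 .$$

*Proof.* Let $G^-$ denote the first $d-1$ rows of $G$. Write the last row as $\ell+ru$, where $\ell$ lies in the span of $\mathbf 1$ and the rows of $G^-$, $u$ is a unit vector orthogonal to this span, and $r>0$. For fixed $(G^-,\ell,r)$, the vector $u$ runs over a sphere $S^n$ on which $\mathcal D=TS^n$.

Scale the sphere of Section 2 so that all columns lie in the open unit ball. By compactness, the spheres with nearby parameters $(G^-,\ell,r)$ also lie in $\mathcal G$ and have their columns in the ball.

By the two facts above, none of these spheres carries a continuous field of tangent $t$-planes. The proof of Theorem 4.1, without the averaging, gives a point $G_*$ on each sphere at which the limit superior is at least $1/2$. Choose $G_{**}$ within $\varepsilon/2$ of $G_*$ such that $\|\Pi(G_{**})-\Pi(G_*)\|\ge2/5$. For every $G$ within $\varepsilon/2$ of $G_*$, one of $G_*$ and $G_{**}$ can serve as $G'$. These $G$ include a spherical cap of measure at least $c\varepsilon^n$. Integration over $(G^-,\ell,r)$ completes the proof. ∎

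## 5 Comparison to ordered weight vectors

So far only the span of the weights has mattered. An implementation also produces the vectors themselves, and it may use the order in which the neighbors are stored. Let $\nu(d,k)$ be the largest number of exact weight vectors that are continuous functions of $G\in\mathcal G_{d,k}$ and linearly independent at every $G$. No invariance is required.

**Theorem 5.1** *For $k\ge d+2$,*
$$\nu(d,k)=\begin{cases}k-1,& d=1,\\ \rho(k-2),& d=2,\\ 2,& d\ge3\text{ and }k=d+2,\ \text{ or }\ (d,k)\in\{(3,9),(4,10)\},\\ 1,&\text{otherwise.}\end{cases}$$

The proof is a reduction to Adams' theorem and the following classical results.

- On $\mathbb R^N$ there are $\rho(N)-1$ orthogonal, skew-symmetric, pairwise anticommuting matrices $J_i$ (Hurwitz–Radon; see [1]).
- For $2\le r<N$, a unit vector orthogonal to an orthonormal $r$-frame in $\mathbb R^N$ can be chosen continuously in the frame only if $r=N-1$ or $(r,N)\in\{(2,7),(3,8)\}$ [6, 13].
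- In each of these cases there is an alternating $r$-linear cross product that is orthogonal to its arguments and nonzero when they are independent [2].

*Proof.* Taking differences of weight vectors, or conversely adding $w^*$, shows that $\nu-1$ is the largest number of pointwise independent continuous sections of $\mathcal D$. For $d=1$, the monic discrete orthogonal polynomials of degrees $2,\dots,k-1$ give a continuous basis of $\mathcal D$. Now let $d\ge2$.

*Upper bound.* Fix a first row $x\perp\mathbf 1$ with distinct nonzero entries. Let the other rows run over all orthonormal $(d-1)$-frames in $\{\mathbf 1,x\}^\perp\cong\mathbb R^{k-2}$. These matrices lie in $\mathcal G$, and $\mathcal D$ is the orthogonal complement of the frame.

For $d=2$, Adams' theorem gives $\nu\le\rho(k-2)$. For $d\ge3$, a nowhere vanishing section can exist only in the listed cases. If $k=d+2$, then $n=1$ and $\nu\le2$. In the other two cases $n=5$, and the sphere of neighborhoods gives $\nu\le\rho(6)=2$.

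*Lower bound.* Let $\mathcal A=\{c:\mathbf 1^Tc=0,\ c_1=c_2\}\cong\mathbb R^{k-2}$. Because the neighbors are distinct, $u=(g_2-g_1)/\|g_2-g_1\|$ is continuous. Complete it to a positively oriented orthonormal basis $u,v_1,\dots,v_{d-1}$. The vectors $z_j=\bar G^Tv_j$ are independent and lie in $\mathcal A$.

For $d=2$, put $f_i=J_iz_1$. In the listed cases with $d\ge3$, let $f_1$ be the cross product of $z_1,\dots,z_{d-1}$ in $\mathcal A$. It does not depend on the choice of the oriented basis. In all cases the $f_i$ are continuous, independent and orthogonal to every $z_j$.

Their projections onto $\mathcal D(G)$ remain independent. Indeed, a combination $f$ of the $f_i$ that is orthogonal to $\mathcal D(G)$ has the form $\bar G^Tv$. Its first two entries agree, so $v\perp u$. Then $f$ lies in the span of the $z_j$, and hence $f=0$. ∎

An orthogonal change of coordinates changes these sections at most by a sign. Their spans therefore satisfy (2.1) with $P=I$. In particular, the rank-two weight rules obtained for $d=2$ and even $k\ge6$ show that independence of the order cannot be dropped from Theorem 3.1.

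Theorem 5.1 also applies to the Householder construction in MLLE. For $d\ge2$, a full set of $k-d$ exact weight vectors can be chosen continuously if and only if $k=d+2$ or $(d,k)\in\{(2,6),(2,10)\}$. In all other cases every implementation has a discontinuous $W$, although $WW^T$ in (2.2) is analytic.

## 6 Examples

First consider a natural invariant choice of two weights, $w^*$ and $w^*+b$, where $b$ is the projection of $(\|g_j\|^2)_j$ onto $\mathcal D(G)$. Take a regular $k$-gon on the unit circle, with $k\ge5$, and any nonzero $c\in\mathcal D$. Multiplying the $j$th vertex by $1+\delta c_j$ gives $b=2\delta c+O(\delta^2)$. Thus every line in $\mathcal D$ is a limit of selected lines. Theorem 4.1 shows that another formula can move this jump elsewhere but cannot remove it.

Finally, we evaluate Theorems 3.1 and 5.1 at neighborhood sizes used in earlier experiments.

| Experiment | $(d,k)$ | Ranks of continuous invariant weight rules | $\nu(d,k)$ |
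|---|---|---|---|
| Small planar set [14] | $(2,4)$ | 1, 2 | 2 |
| Swiss roll with a hole [8] | $(2,8)$ | 1, 6 | 2 |
| Swiss roll with a hole [14] | $(2,10)$ | 1, 8 | 8 |
| Three peaks [14] | $(2,12)$ | 1, 10 | 2 |
| Face images [14] | $(3,14)$ | 1, 11 | 1 |

The choice $k=10$ is exceptional. Octonion multiplication supplies the seven matrices $J_i$ on $\mathbb R^8$, and all eight weight vectors can be continuous. With $k=12$, at most two of the ten can be.
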